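# The Price of a Backward-Only Public Channel for Key Agreement in State-Dependent Multiple Access Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $m\ge2$ conferencing transmitters that know the state of a multiple access channel. They agree with the receiver on one common key and on $m$ private keys, each hidden from all other transmitters. Public discussion follows the transmission, and we ask what is lost if only the receiver may speak. When the eavesdropper observes only the discussion and a function of the state, we find the single-letter capacity region for two-way discussion and show that no single key loses anything. When the outputs of the receiver and the eavesdropper are conditionally independent, the sum of the private key rates loses at most a factor $m$. Our main result is that this factor is tight and exponentially expensive to recover. For a channel whose state is a random bijection applied to $m$ inputs of $L$ bits each, we determine the capacity region within $O(m\log(mL))$ bits at every forward public rate $R_F$ and every conferencing rate. Within this gap, the private sum capacity is $L$ until $R_F$ reaches $2^L$, and then grows as $\log R_F$ up to $mL$.

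## I. Introduction

Perfect secrecy consumes key bits at least as fast as it protects message bits [1], so a secure network needs a way to generate keys. Maurer [2] and Ahlswede and Csiszár [3] showed how to do this with a noisy channel and public discussion. If the receiver and the eavesdropper have conditionally independent outputs, one public message from the receiver is optimal. Khisti, Diggavi and Wornell obtained the corresponding capacity when the transmitter knows the channel state [4]. In these single-transmitter models, a backward public channel is as good as a two-way one.

For a Multiple Access Channel (MAC) without state, Csiszár and Narayan generated a common key at the largest symmetric transmission rate [5]. Tyagi and Watanabe proved that this rate is optimal when there is no discussion between channel uses [6]. Simultaneous common and private keys were studied for sources by Ye and Narayan [7]. Salimi *et al.* bounded private key regions under forward or backward discussion, for sources [8] and for MACs [9], [10].

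Bahrami, Bereyhi, Mirmohseni and Aref introduced key agreement over a State-Dependent MAC (SD-MAC) with conferencing, and gave inner and outer bounds for common and private keys [11]. In their model, the transmitters know the state, but the public channel runs only from the receiver to the transmitters. The terminals that know the channel therefore cannot publicly describe it to the terminal that must separate their signals. To our knowledge, the cost of this restriction has not been studied.

### Main Contributions and Organization

As in [11], one may view the receiver as a trusted center and the transmitters as end nodes. We give the end nodes a public channel of total rate $R_F$, so that $R_F=0$ is the backward-only case.

We first treat an eavesdropper whose channel observation is a function of the state. We characterize the region of all $m+1$ keys for $R_F=\infty$, and show that each of its axis intercepts is attained with $R_F=0$. Time sharing among these intercepts is thus always available.

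We then show that essentially nothing more can be guaranteed. On a channel whose state scrambles the inputs, backward discussion is barely better than time sharing. Beyond an explicit logarithmic gap, private sum rate $R$ requires forward rate about $2^R$, whatever the conferencing rate.

The coding scheme for the two-way region adapts block Markov transmission of the state, due to Lapidoth and Steinberg [12] and used by Lapidoth and Ni to characterize joint message and state recovery [13]. The main converse uses presampling [14], [15], in the form of a density-restoring partition [16], and a moment count in the style of [17]. The new steps are an entropy inequality derived from these tools (Lemma 4) and a recursion that applies it to one transmitter after another. The result resembles the collapse that Davoodi and Jafar proved for broadcast channels with an imprecisely informed transmitter [18].

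Section II defines the problem, and Section III states the results. Section IV contains examples, and Section V the proofs.

## II. Problem Definition

All alphabets are finite, logarithms are binary, and $[a]^+=\max\{a,0\}$. We write $X=(X_1,\dots,X_m)$, with $m\ge2$. The symbol $X_{\mathcal J}$ denotes the components in $\mathcal J$, and $X_{-j}$ all components but the $j$th. For a set $E$ of time indices, $Y_E=(Y_i)_{i\in E}$. Unmarked sums over $j$ run from $1$ to $m$.

The channel $p(y,z|x,s)$ is memoryless, with i.i.d. state $S$. The receiver observes $Y$, which includes any state information it has, and the eavesdropper observes $Z$. The receiver and the transmitters hold independent local randomness $\Omega_0$ and $\Omega_1,\dots,\Omega_m$, respectively.

### A. The First Round

All transmitters observe $S^n$ and then confer interactively. The conference transcript $M_C$ takes at most $2^{nR_C}$ values and is seen by all transmitters and nobody else. Transmitter $j$ computes $X_j^n$ from its view $A_j=(S^n,M_C,\Omega_j)$. We write $A=(A_1,\dots,A_m)$. The receiver's view is $B=(Y^n,\Omega_0)$.

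### B. The Second Round

The terminals exchange finitely many public messages in a predetermined order, with transcript $F$. The receiver's messages are unrestricted. The transmitters' messages together take at most $2^{nR_F}$ values, where $0\le R_F\le\infty$.

The receiver then computes keys $K_j\in[1:2^{nR_j}]$, $0\le j\le m$, and transmitter $j$ estimates $(K_0,K_j)$. Unlike in [11], the common key $K_0$ may also use the discussion.

**Definition 1.** A vector $R=(R_0,\dots,R_m)$ is achievable if, for every $\epsilon>0$ and all large $n$, there is a protocol whose estimates are all correct with probability at least $1-\epsilon$ and which satisfies
$$H(K_0|Z^n,F)\ge n(R_0-\epsilon),\tag{1}$$
$$H(K_j|A_{-j},Z^n,F)\ge n(R_j-\epsilon),\qquad 1\le j\le m.\tag{2}$$

These conditions combine uniformity with weak secrecy. In (2), the other transmitters and the eavesdropper pool their observations.

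**Definition 2.** The capacity region $\mathcal C(R_F)$ is the closure of the set of achievable vectors. The largest values of $R_j$ and of $\sum_jR_j$ in this region are denoted by $C_j(R_F)$ and $C_\Sigma(R_F)$.

The region is convex and closed under lowering coordinates. All rate vectors below are nonnegative.

## III. Main Results

### A. General Channels

We use two conditions on the eavesdropper. The second implies the first.

- **(E1)** $p(y,z|x,s)=p(y|x,s)\,p(z|x,s)$.
- **(E2)** $Z$ is a function of $S$, possibly a constant.

For a distribution
$$p(s)\,p(u|s)\prod_jp(x_j|u,s)\;p(y,z|x,s),\qquad |\mathcal U|\le\prod_j|\mathcal X_j|+2^m,\tag{3}$$
and a nonempty $\mathcal J\subseteq[1:m]$, let
$$I_0=I(X,S;Y|Z),\qquad I_{\mathcal J}=I(X_{\mathcal J};Y|X_{\mathcal J^c},U,S),\qquad \rho=H(S|Z)+R_C .$$

**Theorem 1 (Two-Way Capacity Region).** *Under (E2), $R\in\mathcal C(\infty)$ if and only if some distribution (3) satisfies, with $t=[R_0-\rho]^+$,*
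$$\sum_{j\in\mathcal J}(R_j+t)\le I_{\mathcal J}\quad\text{for all nonempty }\mathcal J,\tag{4}$$
$$R_0+\sum_jR_j+(m-1)t\le I_0.\tag{5}$$

*Outline of the Proof:* A forward message helps the receiver decode the state and all messages. The randomness shared by the transmitters supplies common key up to rate $\rho$. Each further common bit costs one private bit of every transmitter. See Section V-B.

**Theorem 2 (A Single Key Loses Nothing).** *Let $0\le R_F\le\infty$. Under (E1), for $1\le j\le m$,*
$$C_j(R_F)=\max_{p(x|s)}I(X_j;Y|X_{-j},S,Z).\tag{6}$$
*Under (E2), with the maximum taken over (3),*
$$C_0(R_F)=\max\;\min\Big\{I_0,\ \frac{I_0+(m-1)\rho}{m},\ \rho+\min_{\mathcal J}\frac{I_{\mathcal J}}{|\mathcal J|}\Big\}.\tag{7}$$

*Proof:* See Section V-C.

Without state and conferencing, (7) reduces to the symmetric rate of [5], [6].

### B. The Scrambled MAC

Let $q\ge2$, $L=\log q$, $\mathcal X_j=[1:q]$ and $\mathcal Y=\mathbb Z_{q^m}$. In the *scrambled MAC*, the state is a uniformly random bijection $S:[1:q]^m\to\mathcal Y$, the output is
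$$Y=S(X_1,\dots,X_m),$$
and $Z$ is constant. Define
$$\mathcal R_{\rm ts}=\Big\{R:\ \frac{R_0}{m}+\sum_jR_j\le L\Big\},$$
$$\mathcal R(\beta)=\Big\{R:\ R_1,\dots,R_m\le L,\ \ R_0+\sum_jR_j\le mL,\ \ \sum_jR_j\le\beta\Big\}.$$
Let $\mathcal P(R_F)$ be the convex hull of $\mathcal R_{\rm ts}\cup\mathcal R(\log(1+R_F))$, and let
$$\Gamma=(m+1)\log(36m^2L).$$

**Theorem 3 (Exponential Cost of Beating Time Sharing).** *For the scrambled MAC with any conferencing rate, $\mathcal C(\infty)=\mathcal R(\infty)$. For every finite $R_F$, each point of either of the sets $\mathcal C(R_F)$ and $\mathcal P(R_F)$ is within $\ell_1$ distance $\Gamma$ of the other set. In particular, $\mathcal C(0)$ is within $\Gamma$ of the time-sharing simplex $\mathcal R_{\rm ts}$, and*
$$\Big|\,C_\Sigma(R_F)-\min\big\{mL,\ \max\{L,\ \log(1+R_F)\}\big\}\Big|\le\Gamma.\tag{8}$$

*Outline of the Proof:* For achievability, a transmitter describes the bijection on a small box of inputs. For the converse, we show that any discussion can be treated as exposing about $R_F+mL$ entries of each bijection while leaving the others nearly random. An exposed output carries about $\log(1+R_F)$ private bits at most. An unexposed output carries about $L$ private bits at most, for all transmitters together. See Section V-D.

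**Corollary 1.** *Under (E1), $C_\Sigma(\infty)\le m\,C_\Sigma(0)$. No smaller constant works for all such channels, even if $C_\Sigma(0)$ is replaced by $C_\Sigma(R_F)$ for a fixed finite $R_F$.*

*Proof:* By Theorem 2, $C_\Sigma(\infty)\le\sum_jC_j(0)\le mC_\Sigma(0)$. For tightness, let $q\to\infty$ in Theorem 3. ∎

**Corollary 2.** *The sum capacity of the scrambled MAC for independent messages, with non-causal state at all encoders and no conferencing, feedback or secrecy constraint, lies in $[L,L+\Gamma]$. It is $mL$ if the encoders share their messages or if the receiver knows the state.*

*Proof:* Reliably decoded messages are private keys with $R_F=0$, so (8) gives the upper bound. One encoder achieves $H(Y|S)=L$ by Gelfand–Pinsker coding while the others send constants [20]. In the last two cases, either the encoders or the receiver can invert $S$. ∎

## IV. Examples

The first two examples are versions of those in [11]. In both, backward discussion attains the two-way private sum capacity. We write $H_b$ for the binary entropy and $a*b=a(1-b)+b(1-a)$.

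### A. Binary Memory with Stuck-at Faults

A cell is stuck at $0$ or at $1$, each with probability $p/2$, and otherwise stores $X_1\oplus\dots\oplus X_m$. The eavesdropper sees only the discussion, so $\rho=H_b(p)+p+R_C$. Independent uniform inputs simultaneously maximize $I_0=1$ and all $I_{\mathcal J}=1-p$. Since $\rho\ge p$, Theorems 1 and 2 give, for every $R_F$,
$$C_0=\min\Big\{1,\ \frac{1+(m-1)\rho}{m}\Big\},\qquad C_\Sigma=1-p.$$

### B. The Modulo-Additive SD-MAC

Let $Y$ and $Z$ be the outputs of independent binary symmetric channels with crossover probabilities $p_1$ and $p_2$ and common input $X_1\oplus\dots\oplus X_m\oplus S$. Then (6) and the bound (14) below give $C_\Sigma=H_b(p_1*p_2)-H_b(p_1)$ for every $R_F$.

### C. Two Scrambled 256-Bit Words

For $m=2$ and $L=256$, we have $\Gamma<46$. Two-way discussion gives 512 private bits per channel use, whereas backward discussion gives fewer than 302. Reaching 400 private bits requires more than $2^{354}$ forward public bits per channel use.

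## V. Proofs

### A. Preliminaries

We use the leftover hash lemma in the following form [19].

**(LH)** Suppose that $\Pr\{-\log p(V|V')\ge nh\}\to1$, that $\Phi$ takes at most $2^{n\phi}$ values, and that $0\le R<h-\phi$. Then some function $K$ of $V$ with rate $R$ satisfies $H(K|V',\Phi)\ge nR-o(n)$.

Combining (LH) with Slepian–Wolf coding gives a standard consequence for i.i.d. sources [3]. With one public message, an observer of $V$ can share with observers of $O_1,\dots,O_r$ a key hidden from an observer of $V'$, at any rate below
$$H(V|V')-\max_lH(V|O_l).\tag{9}$$

In the converses, $\epsilon_n$ denotes any quantity that vanishes along a sequence of protocols with $n\to\infty$ and $\epsilon\to0$. Let $K_{-j}$ be the private keys other than $K_j$. By (2) and Fano's inequality,
$$H(K_j|K_0,K_{-j},A_{-j},Z^n,F)\ge n(R_j-\epsilon_n).\tag{10}$$
Thus, given $(Z^n,F)$, the entropy of any collection of keys is $n$ times the sum of their rates, up to $n\epsilon_n$.

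Define $\mathsf T(O_1;\dots;O_r|W)=\sum_lH(O_l|W)-H(O_1,\dots,O_r|W)$. The next lemma is the usual property of interactive communication [6], [19].

**Lemma 1.** *Partition the terminals into groups with views $O_1,\dots,O_r$, and let $K^{(l)}$ be the keys held by group $l$. For every random variable $W$,*
$$\mathsf T(K^{(1)};\dots;K^{(r)}|W,F)-n\epsilon_n\le\mathsf T(O_1;\dots;O_r|W,F)\le\mathsf T(O_1;\dots;O_r|W).$$

*Proof:* The first inequality follows from data processing in each argument and Fano's inequality. For the second, let $F'$ be a message of group $l_0$, and let $F''$ be the earlier messages. Conditioning further on $F'$ lowers $\mathsf T$ by $\sum_{l\ne l_0}I(O_l;F'|W,F'')\ge0$. ∎

### B. Proof of Theorem 1

*Converse:* Let $W=(S^n,M_C)$, which determines $Z^n$. The argument of Lemma 1, applied to the conference, shows that $A_1,\dots,A_m$ are independent given $W$. Let $Q$ be a uniform time index, and set $U=(W,Q)$ and $(S,X,Y,Z)=(S_Q,X_Q,Y_Q,Z_Q)$. These variables factor as in (3).

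Make each $j\in\mathcal J$ a group, and put the other transmitters with the receiver. By conditional independence and memorylessness,
$$\mathsf T(O_1;\dots;O_{|\mathcal J|+1}|W)=I(A_{\mathcal J};Y^n|A_{\mathcal J^c},W)\le nI_{\mathcal J}.\tag{11}$$
Replacing the condition $W$ by $Z^n$ raises $\mathsf T$ by
$$\sum_lI(O_l;W|Z^n)-H(W|Z^n)\le|\mathcal J|\,H(W|Z^n)\le|\mathcal J|\,n\rho.\tag{12}$$
Lemma 1, applied with $W$ and then with $Z^n$, gives
$$\sum_{j\in\mathcal J}R_j\le I_{\mathcal J}+\epsilon_n,\qquad\sum_{j\in\mathcal J}(R_0+R_j)\le I_{\mathcal J}+|\mathcal J|\rho+\epsilon_n.\tag{13}$$

Next, put all transmitters in one group and the receiver in another. For any eavesdropper, this gives
$$R_0+\sum_jR_j-\epsilon_n\le\tfrac1nI(A;Y^n|Z^n)\le I_0.\tag{14}$$
Finally, make every terminal its own group. Then
$$mR_0+\sum_jR_j-\epsilon_n\le\tfrac1n\big[\mathsf T(A_1;\dots;A_m|Z^n)+I(A;Y^n|Z^n)\big]\le(m-1)\rho+I_0.\tag{15}$$

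For each $s$, Carathéodory's theorem preserves $p(x|s)$ and the $2^m-1$ conditional values of $I_{\mathcal J}$ with the cardinality stated in (3). By compactness, (13)–(15) yield (4) and (5).

Achievability rests on the following variant of the schemes in [12], [13].

**Lemma 2.** *Assume (E2). Fix a distribution (3), a number $\delta>0$, and rates $r_j\ge0$ with $\sum_{j\in\mathcal J}r_j\le I_{\mathcal J}$ for all $\mathcal J$. For large $n$, there are*

- *independent uniform bit strings $M_0$, of rate in $[R_C-\delta,R_C]$, and $M_j$, of rate in $[r_j-\delta,r_j]$;*
- *encoders $X_j^n(S^n,M_0,M_j)$;*
- *a function $\Phi(S^n,M_0)$ of rate at most $[\rho+\sum_jr_j-I_0]^++\delta$,*

*such that $(S^n,M_0,\dots,M_m)$ can be decoded from $(Y^n,Z^n,\Phi)$ with vanishing error probability.*

*Proof:* By functional representation [20], write $U=u(V_0,S)$ and $X_j=x_j(V_j,U,S)$, where $V_0,\dots,V_m,S$ are independent. Then
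$$I(V_0,\dots,V_m;S,Y)=I(X;Y|S),\qquad I(V_{\mathcal J};S,Y|V_0,V_{\mathcal J^c})=I_{\mathcal J}.$$
Use $b$ blocks of length $l$. Give $M_j$ rate $[r_j-\delta/2]^+$ for $j\ge1$, and split each string evenly among the blocks.

*Codebook Generation:* The common index of block $k$ is $c_k=(\mathbf s_{k-1},m_{0k})$, where $\mathbf s_{k-1}$ is the preceding state block and $\mathbf s_0$ is fixed. For each block, each possible index $c$ and each $m_j$, draw independent i.i.d. words $\mathbf v_0(c)$ and $\mathbf v_j(c,m_j)$. Assign each $c$ a random bin of rate $\phi=[\rho+\sum_jr_j-I_0]^++\delta/2$.

*Encoding:* The transmitters apply $u$ and $x_j$ symbolwise to their words and the current state. The function $\Phi$ consists of the bins of $c_1,\dots,c_b$ and the block $\mathbf s_b$. It has the required rate if $b$ is large.

*Decoding:* Proceed backward. Knowing $\mathbf s_k$, look for a unique $(c,m_1,\dots,m_m)$ such that $c$ is in the announced bin and the words are jointly typical with $(\mathbf s_k,\mathbf y_k)$. For $k>1$, also require the state part of $c$ to be jointly typical with $(\mathbf y_{k-1},\mathbf z_{k-1})$.

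The true tuple passes with high probability. By the packing lemma [20], tuples with a wrong $c$ are excluded because
$$H(S|Y,Z)+R_C+\sum_jr_j-I(X;Y|S)=\rho+\sum_jr_j-I_0<\phi.$$
Tuples with the right $c$ and wrong messages exactly in $\mathcal J$ are excluded because those messages have total rate below $I_{\mathcal J}$. Let $l\to\infty$ and fix a good codebook. ∎

*Key Generation:* Given (4) and (5), apply Lemma 2 with $r_j=R_j+t$. Transmitter 1 sends $M_0$ over the conference and later publishes $(Z^n,\Phi)$, so that the receiver can decode. By (5),
$$\rho-\Big[\rho+\sum_jr_j-I_0\Big]^+=\min\Big\{\rho,\ I_0-\sum_jr_j\Big\}\ge R_0-t.$$
Hence (LH) extracts from $(S^n,M_0)$ a key $K_0'$ of rate at least $R_0-t-O(\delta)$ that is secret given $(Z^n,\Phi)$.

Split $M_j=(K_j,M_j')$, where every $M_j'$ has rate $[t-\delta]^+$. The receiver publishes $M_1'\oplus M_j'$ for $j\ge2$, and $K_0=(K_0',M_1')$.

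*Secrecy Analysis:* Suppose first that the published sums are computed from the true messages. Then $M_1'$ is independent of $(S^n,M_0,F)$, and $K_j$ is independent of $(A_{-j},F)$. By Fano's inequality, decoding errors change the relevant entropies by $o(n)$. Letting $\delta\to0$ completes the proof. ∎

### C. Proof of Theorem 2

*Private Key:* Apply Lemma 1 to transmitter $j$ against all other terminals, with $W=(A_{-j},Z^n)$. This gives
$$n(R_j-\epsilon_n)\le I(A_j;Y^n|A_{-j},Z^n)\le\sum_{i=1}^nI(X_{ji};Y_i|X_{-j,i},S_i,Z_i).$$
The maximum in (6) is attained with $X_{-j}$ a function of $S$. Use such inputs i.i.d., and apply (9) with $V=Y$, $O_1=(X_j,S)$ and $V'=(S,Z)$. Under (E1), the rate $H(Y|S,Z)-H(Y|X_j,S)$ equals (6). Only the receiver speaks.

*Common Key:* Expression (7) is the largest $R_0$ allowed by Theorem 1, which proves the converse. For this $R_0$, take the code of Lemma 2 with all $r_j=t$, but do not send $\Phi$. Decodability with $\Phi$ and Fano's inequality imply
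$$\tfrac1nI(A;Y^n|Z^n)\ge\rho+mt-[\rho+mt-I_0]^+-O(\delta).$$
Transmitter $j$ lacks only $m-1$ messages, each of rate at most $t$. Therefore
$$\tfrac1nI(A_j;Y^n|Z^n)\ge\min\{\rho+t,\ I_0-(m-1)t\}-O(\delta)\ge R_0-O(\delta).$$
As in [6], repeat this code independently and extract the key from its outputs. Apply (9) with $V=Y^n$, $O_j=A_j$ and $V'=Z^n$. Since $A_j$ determines $Z^n$, this yields $\min_jI(A_j;Y^n|Z^n)$ key bits per repetition, with only the receiver speaking. ∎

### D. Proof of Theorem 3

Here $\rho\ge\log(q^m!)\ge mL$, and independent uniform inputs maximize $I_0=mL$ and all $I_{\mathcal J}=|\mathcal J|L$. Theorem 1 gives $\mathcal C(\infty)=\mathcal R(\infty)$. Theorem 2 and time sharing give $\mathcal R_{\rm ts}\subseteq\mathcal C(0)$. From now on, $R_F$ is finite.

#### 1) Achievability

By convexity, it suffices to approximate a point $R\in\mathcal R(\log(1+R_F))$. Let
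$$q_j=\max\big\{1,\lfloor2^{R_j}/(2mL)\rfloor\big\},\qquad N=\prod_jq_j.$$
Then $0\le R_j-\log q_j\le\log(4mL)$. It is therefore enough to achieve $(R_0,\log q_1,\dots,\log q_m)$. If $N=1$, this point lies in $\mathcal R_{\rm ts}$. Otherwise $2\le N\le(1+R_F)/(2mL)$, which implies $NmL<R_F$.

Transmitter $j$ sends uniform symbols from $[1:q_j]$. Put $c_i=S_i(1,\dots,1)$. Transmitter 1 publishes the differences $\sigma_i(x)=S_i(x)-c_i$ for all $x\in\prod_j[1:q_j]$. By shift invariance, $c_i$ is uniform and independent of $\sigma_i$.

Since $H(c_i|Y_i,\sigma_i)\le\log N$, a further Slepian–Wolf message of rate $\log N+\delta$ lets the receiver recover $c^n$, and hence $X^n$. The forward rate is at most $NmL+\delta\le R_F$ for small $\delta$.

The discussion is a function of $S^n$, so the keys $K_j=X_j^n$ are private. By (LH), $c^n$ yields a common key at any rate below $mL-\log N-\delta$. Finally, $mL-\log N\ge R_0$.

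#### 2) Two Lemmas for the Converse

The first lemma is an average-information version of the partition in [16].

**Lemma 3.** *For any finite random variable $F$, there are a function $P$ of $(F,S^n)$ and sets $\mathcal Y_1^*,\dots,\mathcal Y_n^*\subseteq\mathcal Y$, determined by $P$, with the following properties.*

*(a)* $\mathbb E\sum_i|\mathcal Y_i^*|\le2\big(I(F;S^n)+\log e\big)$.

*(b) Fix a value of $(F,P)$, sets $\Lambda_1,\dots,\Lambda_n\subseteq[1:q]^m$ of size $q$, and $\nu$ distinct pairs $(i,y)$ with $y\notin\mathcal Y_i^*$. The conditional probability that $S_i^{-1}(y)\in\Lambda_i$ for all these pairs is at most $(4q^{1-m})^\nu$.*

*Proof:* Identify $s^n$ with its set of triples $(i,x,s_i(x))$. For a set $\pi$ of triples, let $[\pi]$ be the event $\pi\subseteq S^n$. Let $u$ be the uniform law of $S^n$, and let $\mu$ be its law given $F=f$.

Start with the set $\mathcal S_1$ of all state sequences. While $\mu(\mathcal S_a)>0$, choose an inclusion-maximal $\pi_a$ satisfying
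$$\mu([\pi_a]\mid\mathcal S_a)\ge2^{|\pi_a|}u([\pi_a])>0.\tag{16}$$
The empty set qualifies, so a choice exists. Put $\mathcal Q_a=\mathcal S_a\cap[\pi_a]$ and $\mathcal S_{a+1}=\mathcal S_a\setminus\mathcal Q_a$. The process terminates, and the sets $\pi_a$ are distinct. Define $P=\pi_a$ on $\mathcal Q_a$.

By (16) and $\mathcal Q_a\subseteq[\pi_a]$,
$$|\pi_a|\le\log\frac{\mu(\mathcal Q_a)}{u(\mathcal Q_a)}+\log\frac1{\mu(\mathcal S_a)}.$$
Average with weights $\mu(\mathcal Q_a)=\mu(\mathcal S_a)-\mu(\mathcal S_{a+1})$. The first term contributes at most $D(\mu\|u)$, and the second at most $\int_0^1\log(1/v)\,dv=\log e$. Averaging over $f$ gives $\mathbb E|P|\le I(F;S^n)+\log e$.

Let $\mathcal Y_i^*$ be the set of outputs that occur in $P$ at time $i$, if there are at most $q^m/2$ of them. Otherwise let $\mathcal Y_i^*=\mathcal Y$. This proves (a).

By maximality, every $\pi\supseteq\pi_a$ with $\nu$ additional triples satisfies
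$$\mu([\pi]\mid\mathcal Q_a)\le2^\nu\, u([\pi]\mid[\pi_a]).$$
Within $[\pi_a]$, the event in (b) is a disjoint union of such events $[\pi]$. Under $u(\cdot\mid[\pi_a])$, different times are independent. At each time involved, the free outputs are matched uniformly to at least $q^m/2$ free inputs, at most $q$ of which lie in $\Lambda_i$. Under this law the event thus has probability at most $(2q^{1-m})^\nu$, which proves (b). ∎

The next lemma bounds what remains unknown about the unexposed outputs once all inputs but one are given. It allows the inputs to depend arbitrarily on the state.

**Lemma 4.** *Fix $j$. Let $W$ be a finite random variable that determines $(F,P)$ and a set $E\subseteq[1:n]$, with $Y_i\notin\mathcal Y_i^*$ for all $i\in E$. Let $k$ be a positive integer such that $I(W,X^n,Y^n;S^n|F,P)\le nk$. Then there is a set $D\subseteq E$, determined by $(W,Y_E)$, such that*
$$H(Y_E|W,S^n,X_{-j}^n)\le H(Y_D|W,D,Y_{E\setminus D})-(m-1)L\,\mathbb E|D|+n\log(4k+12)+o(n).$$

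*Proof:* Put $\theta=(m-1)L$. For $d\subseteq E$ and $y\in\mathcal Y^E$ with $p(y|w)>0$, let
$$\ell_d(w,y)=-\log p(y_d|y_{E\setminus d},w).$$
Let $D$ maximize $\ell_d(W,Y_E)-\theta|d|$ over $d\subseteq E$, with a fixed rule for ties. Let $\lambda$ be the maximum, rounded up to an integer.

The choice $d=\emptyset$ shows that $\lambda\ge0$, and $\ell_d\le\ell_E$ gives $\mathbb E\lambda\le nmL+1$. Hence $H(\lambda)\le\log\big(e(nmL+2)\big)=o(n)$.

*A list containing $Y_E$.* Let $\mathcal B(w,\lambda)$ be the set of $y$ with $p(y|w)>0$ and $\ell_d(w,y)\le\lambda+\theta|d|$ for all $d\subseteq E$. Since conditional probabilities sum to one,
$$\text{at most }2^{\lambda+\theta|d|}\text{ members of }\mathcal B(w,\lambda)\text{ take prescribed values outside }d.\tag{17}$$
Let $\Lambda_i$ be the $q$ input vectors that agree with $X_{-j,i}$. Let $N$ count the $y\in\mathcal B(W,\lambda)$ with $S_i^{-1}(y_i)\in\Lambda_i$ for all $i\in E$. The word $Y_E$ is among them, so
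$$H(Y_E|W,S^n,X_{-j}^n)\le\mathbb E\log N+o(n).\tag{18}$$

*Moments under a resampled state.* Fix the value of $J=(W,\lambda,X_{-j}^n)$. Redraw $S^n$ from its law given $(F,P)$ alone, and call the resulting count $\tilde N$.

For $y^{(1)},\dots,y^{(k)}\in\mathcal B(w,\lambda)$, let $d_r$ be the set of times at which $y^{(r)}$ differs from all earlier words. These words contain $\sum_r|d_r|$ distinct pairs $(i,y_i)$. By Lemma 3(b), they are all counted with probability at most $\prod_r(4\cdot2^{-\theta})^{|d_r|}$.

Given the earlier words, (17) leaves at most $(r-1)^{|E|-|d|}\,2^{\lambda+\theta|d|}$ choices of $y^{(r)}$ with $d_r=d$, where $0^0=1$. Summing over $y^{(r)}$ therefore contributes a factor of at most
$$2^\lambda\sum_{d\subseteq E}(r-1)^{|E|-|d|}4^{|d|}=2^\lambda(r+3)^{|E|}.$$
Summing successively for $r=k,\dots,1$ gives
$$\mathbb E\big[\tilde N^k2^{-k\lambda}\big]\le(k+3)^{nk}.$$

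*Return to the true state.* The relative entropy of the true law of $(J,S^n)$ with respect to the resampled law is $I(J;S^n|F,P)\le nk$. Apply the variational inequality $\mathbb E_\mu\psi\le D(\mu\|\tilde\mu)+\log\mathbb E_{\tilde\mu}2^\psi$ to these two laws, with $\psi=k(\log N-\lambda)$. It yields
$$\mathbb E\log N\le\mathbb E\lambda+n+n\log(k+3).\tag{19}$$

*The mean of $\lambda$.* Let $\alpha(w,d,y_{E\setminus d})$ be the probability that $D=d$, given $W=w$ and $Y_{E\setminus d}=y_{E\setminus d}$. Since $D$ is a function of $(W,Y_E)$, on the event $D=d$ we have
$$\ell_d(w,y)=-\log p(y_d|y_{E\setminus d},w,D=d)+\log(1/\alpha).$$
Each of the at most $2^n$ sets $d$ contributes at most $1$ to $\mathbb E[1/\alpha]$. Jensen's inequality gives $\mathbb E\log(1/\alpha)\le n$, and so
$$\mathbb E\lambda\le H(Y_D|W,D,Y_{E\setminus D})-\theta\,\mathbb E|D|+n+1.\tag{20}$$
Combining (18)–(20) proves the lemma. ∎

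#### 3) Converse

Consider protocols achieving $R$, and let $K=(K_0,\dots,K_m)$. The transcript $F$ is a function of $\Omega_0$, $Y^n$ and the forward messages. Since $\Omega_0$ is independent of $S^n$,
$$I(F;S^n)\le n(R_F+mL).\tag{21}$$
Lemma 1 gives $I(A;\Omega_0|Y^n,F)\le I(A;\Omega_0|Y^n)=0$. Together with Fano's inequality, this implies
$$H(K|Y^n,F)=H(K|Y^n,F,A)\le n\epsilon_n.\tag{22}$$

Apply Lemma 3 to $F$, and define
$$V=(F,P,K_0),\qquad G=\{i:Y_i\in\mathcal Y_i^*\},\qquad\tau=\mathbb E|G|/n.$$
We split each private rate into an exposed part and an unexposed part:
$$nr_j'=H(Y_G|V,G,S^n,X_{-j}^n),$$
$$nr_j''=H(K_j|V,K_{j+1},\dots,K_m,G,Y_G,S^n,X_{-j}^n).$$
Since $P$ is a function of $(F,S^n)$ and $H(G)\le n$, (10) gives
$$R_j\le r_j'+r_j''+1+\epsilon_n.\tag{23}$$

*Exposed times.* Let $ng=H(Y_G|V,G)$. Given $(G,S^n)$, the word $Y_G$ is in bijection with the inputs at the times in $G$. The chain rule over the transmitters gives
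$$r_j'\le\tau L,\qquad\sum_jr_j'\le g\le\tau mL.\tag{24}$$
Put $M=2(R_F+mL+2)\le4mL(1+R_F)$. Lemma 3(a) and (21) give $\mathbb E\sum_i|\mathcal Y_i^*|\le nM$. Using $\log a\le\log M+a/M$, we obtain
$$g\le\frac1n\,\mathbb E\sum_{i\in G}\log|\mathcal Y_i^*|\le\tau\log M+1\le\tau\log(1+R_F)+\log(8mL).\tag{25}$$

*Unexposed times.* Let $E_0=[1:n]\setminus G$. For $j=1,\dots,m$ in turn, apply Lemma 4 with $E=E_{j-1}$, $k=\lceil2mL\rceil+1$ and
$$W_j=(V,K_{j+1},\dots,K_m,G,Y_G,E_1,\dots,E_{j-1}).$$
Call the resulting set $D_j$, and put $E_j=E_{j-1}\setminus D_j$.

To check the hypothesis of the lemma, note that $W_j$ is a function of $(F,P,K,Y^n)$. By (22),
$$I(W_j,X^n,Y^n;S^n|F,P)\le H(X^n,Y^n,K|F)\le n(2mL+\epsilon_n)\le nk$$
for large $n$. Also $4k+12\le18mL$, because $mL\ge2$.

Define $nh_j=H(Y^n|W_j,E_j,Y_{E_j})$, with $h_0=0$, and $nd_j=\mathbb E|D_j|$. Given $G$, the nested sets $E_1,\dots,E_{j-1}$ have entropy at most $n\log m$. Hence
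$$nr_j''\le n\log m+H(Y_{E_{j-1}}|W_j,S^n,X_{-j}^n)+H(K_j|W_j,Y_{E_{j-1}}).\tag{26}$$
By (22), the last term is at most $n\epsilon_n$ plus
$$I(K_j;Y^n|W_j,Y_{E_{j-1}})=H(Y^n|W_j,Y_{E_{j-1}})-nh_{j-1}.\tag{27}$$
For $j\ge2$, this identity holds because $(K_j,W_j)$ is the same information as $(W_{j-1},E_{j-1})$. For $j=1$, both sides vanish.

Since $D_j$ is a function of $(W_j,Y_{E_{j-1}})$, the chain rule gives
$$H(Y_{D_j}|W_j,D_j,Y_{E_j})+H(Y^n|W_j,Y_{E_{j-1}})=nh_j.\tag{28}$$
Bound the middle term of (26) by Lemma 4, and use (27) and (28). The result is
$$r_j''\le h_j-h_{j-1}-(m-1)Ld_j+\log(18m^2L)+\epsilon_n.$$

The condition in $h_m$ contains all outputs except those at the times in $D_1,\dots,D_m$. Thus $h_m\le mL\sum_jd_j\le(1-\tau)mL$. Summing the last display over $j$ gives
$$\sum_jr_j''\le\frac{h_m}{m}+m\log(18m^2L)+\epsilon_n.\tag{29}$$

*The common key.* By (1) and (22),
$$R_0-\epsilon_n\le\tfrac1nI(K_0;Y^n|F)\le mL-\tfrac1nH(Y^n|V,G)\le mL-g-h_m.\tag{30}$$

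*Combining the parts.* Consider the nonnegative vectors
$$r'=(\tau mL-g,\ r_1',\dots,r_m'),\qquad r''=\big((1-\tau)mL-h_m,\ r_1'',\dots,r_m''\big).$$
By (24) and (25), lowering the private coordinates of $r'$ by at most $\log(8mL)$ in total puts it in $\tau\,\mathcal R(\log(1+R_F))$. By (29), lowering those of $r''$ by at most $m\log(18m^2L)+\epsilon_n$ in total puts it in $(1-\tau)\mathcal R_{\rm ts}$. The sum of the two lowered vectors lies in $\mathcal P(R_F)$.

By (23) and (30), $R\le r'+r''+(0,1,\dots,1)$ coordinatewise, up to $\epsilon_n$. The set $\mathcal P(R_F)$ is compact and closed under lowering coordinates. Letting $n\to\infty$, its $\ell_1$ distance from $R$ is at most
$$m+m\log(18m^2L)+\log(8mL)\le\Gamma.$$
Maximizing $\sum_jR_j$ over $\mathcal P(R_F)$ gives (8). ∎

*Remark 1:* This converse also holds if conferencing and discussion are interleaved with the channel uses. In that case $X_{-j}^n$ is a function of $(A_{-j},F)$, and (21) is unchanged. Moreover, $(Y^n,F)$ is the transcript of a two-party protocol with independent inputs $\Omega_0$ and $(S^n,\Omega_1,\dots,\Omega_m)$, so (22) remains valid.

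## VI. Conclusion

Under (E2), a backward-only public channel costs nothing when a single key is wanted. For several keys, it can reduce the capacity region almost to time sharing, and under (E1) the worst-case loss in private sum capacity is exactly a factor $m$. On the scrambled MAC, conferencing does not repair this loss, and forward discussion repairs it only at a rate exponential in the private sum rate. This channel has a very large state alphabet. We have not determined the worst-case loss for a given state alphabet size, or whether the term $\log L$ in $\Gamma$ is necessary.
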